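# Rescaling and Uniform Boundedness in Linear Semi-infinite Programming

Claude

*Autonomous unpublished manuscript*

We ask whether the constraints of a linear semi-infinite program can be multiplied by positive numbers, independent of the objective, so that the feasible set of the Haar dual is bounded in the supremum norm whenever each dual variable is bounded on it. This is always possible with at most five primal variables, and can be impossible with six. For the dual optimal set the corresponding numbers are four and five. We give a necessary and sufficient condition in the case of feasible sets, and show that countable systems and semialgebraic systems can be so rescaled in every dimension. In the first dimension where rescaling can fail, the least number of constraints of a counterexample is the cardinal $\mathfrak q_0$. Hence the existence of a counterexample with $\aleph_1$ constraints is independent of ZFC.

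## 1. INTRODUCTION

A system $\sigma=\{a_t'x\ge b_t,\ t\in T\}$ in $R^n$, with $T$ an arbitrary nonempty set, determines for each $c\in R^n$ the dual pair

$$\operatorname{Inf}\ c'x\quad\text{s.t. } a_t'x\ge b_t,\quad t\in T, \tag{$\mathrm P_c$}$$

$$\operatorname{Sup}\ \sum_{t\in T}\lambda_tb_t\quad\text{s.t. }\sum_{t\in T}\lambda_ta_t=c,\quad \lambda\in R_+^{(T)}. \tag{$\mathrm D_c$}$$

Here $R^{(T)}$ is the space of real functions on $T$ with finite support, and $R_+^{(T)}$ is its positive cone. We write $\Lambda(c)$, $\Lambda^*(c)$ and $v(\mathrm D_c)$ for the feasible set, the optimal set and the value of $(\mathrm D_c)$.

For a nonempty $\Gamma\subset R_+^{(T)}$ put $u_t(\Gamma)=\sup\{\lambda_t:\lambda\in\Gamma\}$. The set $\Gamma$ is *pointwise bounded* if every $u_t(\Gamma)$ is finite, and *bounded* if $\sup_tu_t(\Gamma)$ is finite.

The two notions coincide in ordinary linear programming, the setting of the boundedness theorems of Clark [5] and Williams [14]. These theorems were carried over to infinite $T$ by Eckhardt [6] and Goberna [9]. In [9] the boundedness of the dual sets and that of the individual variables are characterized separately. They are linked when $T$ is finite, or under a closedness or compactness hypothesis when the coefficient vectors stay away from the origin. Further results on bounded dual sets and their role in stability can be found in [10, 11], and a different notion of boundedness in [12].

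Examples 2.3, 3.2, 4.1 and 4.3 of [9] exhibit dual sets which are pointwise bounded but unbounded. Each of these four systems consists of positive multiples of a single inequality. One may therefore ask whether the difference between the two notions is always a matter of the units in which the constraints are written.

To make this precise, call any function $\alpha:T\to\,]0,+\infty[$ a *scale*. Multiplying the $t$th constraint by $\alpha_t$ leaves the primal feasible set unchanged and replaces $\lambda_t$ by $\lambda_t/\alpha_t$. We say that $\alpha$ *controls* $\Gamma$ if there is a constant $C$ such that
$$u_t(\Gamma)\le C\alpha_t\quad\text{whenever } u_t(\Gamma)<+\infty .$$
A scale is *uniformizing for $\Lambda$* if it controls every nonempty pointwise bounded set $\Lambda(c)$. This means that after rescaling the two notions agree on $\Lambda(c)$ for every $c$. A scale is *strongly uniformizing for $\Lambda$* if it controls every nonempty $\Lambda(c)$. The same terms are used for $\Lambda^*$.

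Our results are the following.

* A strongly uniformizing scale exists for $\Lambda$ if $n\le5$, and for $\Lambda^*$ if $n\le4$, with no assumption on $T$ or on the data (Theorem 3.1 and its corollary).
* Both bounds are sharp. There is a system in $R^5$ such that, whatever the scale, the rescaled dual optimal set is pointwise bounded and unbounded for a nonempty open set of objectives (Theorem 4.2).
* In any dimension, a uniformizing scale for $\Lambda$ exists if, and only if, a separation condition holds on each of certain faces of the cone generated by the $a_t$ (Theorem 2.5). Countable systems and semialgebraic systems have such scales (Theorems 3.1 and 3.2).
* The smallest counterexamples, in $R^6$ for $\Lambda$ and in $R^5$ for $\Lambda^*$, have exactly $\mathfrak q_0$ constraints. In higher dimensions we obtain only bounds (Theorem 5.1).

To our knowledge the question has not been considered before. The passage from single faces to the whole system uses a property of lattices introduced by Freese and Nation [7].

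We write cl, ri, rb and span for closure, relative interior, relative boundary and linear span, and $d$ for the euclidean distance. The convex cone generated by $\{a_t,\ t\in T\}$, origin included, is denoted by $M$. A *face* of $M$ is a convex cone $G\subset M$ containing $O_n$ such that $y,z\in M$ and $y+z\in G$ imply $y,z\in G$. For a face $G$ we put
$$T_G=\{t\in T:a_t\in G\},\qquad L_G=(\operatorname{cl}G)\cap(-\operatorname{cl}G).$$

Let $\hat\sigma$ be the system $\{a_t'x+b_tx_{n+1}\ge0,\ t\in T\}$ in $R^{n+1}$, and let $\hat\Lambda$ denote its dual feasible sets. Then
$$\Lambda^*(c)=\hat\Lambda\big(c,v(\mathrm D_c)\big)\quad\text{whenever }\Lambda^*(c)\ne\varnothing. \tag{1.1}$$
Thus a (strongly) uniformizing scale for $\hat\Lambda$ is one for $\Lambda^*$.

We shall need two groups of known facts.

THEOREM 1.1. *The faces of $M$ form a lattice under inclusion. Each $c\in M$ lies in the relative interior of exactly one face $M_c$, the smallest face containing $c$. Every face $G$ is generated by $\{a_t,\ t\in T_G\}$ and satisfies $G=M\cap\operatorname{span}G$.*

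See [13, Section 18]. The last identity follows from $\operatorname{span}G=G-G$. It shows that a chain of faces has at most $n+1$ members. Since $\operatorname{span}G$ is spanned by finitely many $a_t$, it also shows that there are at most $\max\{|T|,\aleph_0\}$ faces.

The second group concerns three cardinals.

* $\mathfrak q_0$ is the least size of a set of reals having a subset which is not relatively $F_\sigma$.
* $\mathfrak b$ is the least size of a family of sequences of positive integers which is not eventually dominated by a single sequence.
* $\mathfrak p$ is the least size of a family of subsets of a countably infinite set such that all finite subfamilies have infinite intersection, but no infinite set is contained, up to finitely many elements, in each member.

THEOREM 1.2. *One has $\aleph_1\le\mathfrak p\le\mathfrak q_0\le\mathfrak b\le2^{\aleph_0}$. Martin's axiom implies $\mathfrak p=2^{\aleph_0}$.*

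See [4] or [1, Theorem 2] for the inequalities involving $\mathfrak q_0$, and [2] for the rest.

## 2. REDUCTION TO THE CRITICAL FACES

We begin with an elementary estimate of the dual variables.

LEMMA 2.1. *Let $G$ be a face. There is a $z_G\in L_G^\perp$ such that*
$$d(y,L_G)\le z_G'y\le\|z_G\|\,d(y,L_G)\quad\text{for all }y\in\operatorname{cl}G. \tag{2.1}$$
*If $c\in\operatorname{ri}G$, then $u_t(\Lambda(c))=0$ for $t\notin T_G$, and there are $\delta,\Delta>0$ such that*
$$\frac{\delta}{d(a_t,L_G)}\le u_t(\Lambda(c))\le\frac{\Delta}{d(a_t,L_G)}\quad\text{for all }t\in T_G, \tag{2.2}$$
*where a positive number divided by $0$ is $+\infty$.*

*Proof.* The closed convex cone $K=L_G^\perp\cap\operatorname{cl}G$ is pointed, and $\operatorname{cl}G=L_G+K$. Hence some $z_G\in L_G^\perp$ satisfies $z_G'y\ge\|y\|$ on $K$. This gives (2.1).

Let $\lambda\in\Lambda(c)$. Its support lies in $T_G$, because $G$ is a face. By (2.1),
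$$\sum_t\lambda_t\,d(a_t,L_G)\le z_G'c, \tag{2.3}$$
which proves the upper bound.

Choose $\delta>0$ such that all points of $\operatorname{span}G$ at distance at most $\delta$ from $c$ belong to $\operatorname{ri}G$. The set $\operatorname{ri}G=\operatorname{ri}\operatorname{cl}G$ is invariant under translations by $L_G$. Therefore $c-\rho a_t\in G$ whenever $t\in T_G$, $\rho\ge0$ and $\rho\,d(a_t,L_G)\le\delta$. Adding $\rho a_t$ to a representation of $c-\rho a_t$ gives a $\lambda\in\Lambda(c)$ with $\lambda_t\ge\rho$. □

Call a face $G$ *regular* if $a_t\notin L_G$ for all $t\in T_G$. Since $M\cap L_G\subset G$, the subspace $L_G$ then contains no $a_t$ at all. For faces $H\subset G$ and a positive function $\alpha$ defined at least on $T_H$, put
$$\varepsilon(\alpha;H,G)=\inf\{\alpha_t\,d(a_t,L_G):t\in T_H,\ a_t\notin L_G\},$$
with $\inf\varnothing=+\infty$. For $c\in M$, Lemma 2.1 gives
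$$\Lambda(c)\text{ is pointwise bounded}\ \leftrightarrow\ M_c\text{ is regular}, \tag{2.4}$$
$$\alpha\text{ controls }\Lambda(c)\ \leftrightarrow\ \varepsilon(\alpha;M_c,M_c)>0. \tag{2.5}$$

One vector $a_t$ may lie in uncountably many faces, each of which makes its own demand on $\alpha_t$. The next lemma allows us to reconcile these demands. Its conclusion is the Freese–Nation property, and its proof is the standard filtration argument of [8, Lemmas 2.1, 2.3 and 2.4].

LEMMA 2.2. *Let $\mathcal F$ be a lattice without infinite chains. One can assign to each $H\in\mathcal F$ a finite set $\varphi(H)\subset\mathcal F$ so that, whenever $H\le G$, some $E\in\varphi(H)\cap\varphi(G)$ satisfies $H\le E\le G$.*

*Proof.* We use induction on $\kappa=|\mathcal F|$. If $\mathcal F=\{H_0,H_1,\dots\}$ is countable, take $\varphi(H_i)=\{H_0,\dots,H_i\}$. The earlier of $H$ and $G$ serves as $E$.

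Otherwise write $\mathcal F=\{H_\xi:\xi<\kappa\}$. Let $\mathcal F_\xi$ be the sublattice generated by the least element, the greatest element and $\{H_\eta:\eta<\xi\}$. These sublattices increase, are continuous at limit ordinals, and cover $\mathcal F$. Each has size less than $\kappa$, and so has an assignment $\psi_\xi$ with the required property.

Put $\varphi=\psi_0$ on $\mathcal F_0$. Suppose $\varphi$ is defined on $\mathcal F_\xi$ and has the property there, and let $H\in\mathcal F_{\xi+1}\setminus\mathcal F_\xi$. As chains are finite, $\mathcal F_\xi$ has a least element $H^+$ above $H$ and a greatest element $H^-$ below $H$. Define
$$\varphi(H)=\psi_{\xi+1}(H)\cup\varphi(H^+)\cup\varphi(H^-).$$

Consider $H\le G$ in $\mathcal F_{\xi+1}$, not both in $\mathcal F_\xi$. If neither is in $\mathcal F_\xi$, then $\psi_{\xi+1}$ supplies $E$. If only $G$ is, use the pair $H^+\le G$. If only $H$ is, use the pair $H\le G^-$. At limit ordinals there is nothing to add. □

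A face $H$ will be called *critical* if $\operatorname{cl}H$ is not polyhedral and $H$ is contained in infinitely many faces.

THEOREM 2.3. *For any family $\mathcal G$ of faces, the following are equivalent:*

(I) *Some scale controls $\Lambda(c)$ for all $c\in M$ with $M_c\in\mathcal G$.*

(II) *For every face $H$ there is a positive function $\alpha^H$ on $T_H$ such that $\varepsilon(\alpha^H;H,G)>0$ for all $G\in\mathcal G$ containing $H$.*

(III) *Such a function exists for every critical face $H$.*

*Moreover, every critical face satisfies*
$$\dim(M\cap-M)+3\le\dim H\le\dim M-3. \tag{2.6}$$

*Proof.* We prove (I) → (III) → (II) → (I), and then (2.6).

(I) → (III) By (2.5), it is enough to restrict the scale to $T_H$.

(III) → (II) Let $H$ be a face which is not critical. If only finitely many faces $G$ contain $H$, let $\alpha_t^H$ be the largest of $1$ and the finite numbers among the $1/d(a_t,L_G)$, $G\supset H$. Then $\varepsilon(\alpha^H;H,G)\ge1$.

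Otherwise $\operatorname{cl}H$ is generated by finitely many vectors $w_1,\dots,w_m$. For $I\subset\{1,\dots,m\}$ put $V_I=\operatorname{span}\{w_i,\ i\in I\}$. Let $\alpha_t^H$ be the largest of $1$ and the finite numbers among the $1/d(a_t,V_I)$.

Given $G\supset H$, take $I=\{i:w_i\in L_G\}$. By (2.1) there is a $C>0$ with $\|w_i\|\le Cz_G'w_i$ for all $i\notin I$. For $t\in T_H$ write $a_t=\sum_i\mu_iw_i$ with $\mu_i\ge0$. Then
$$d(a_t,V_I)\le\sum_{i\notin I}\mu_i\|w_i\|\le Cz_G'a_t\le C\|z_G\|\,d(a_t,L_G).$$
If $a_t\notin L_G$, then $a_t\notin V_I$, and so $1\le C\|z_G\|\,\alpha_t^H\,d(a_t,L_G)$. Hence $\varepsilon(\alpha^H;H,G)>0$.

(II) → (I) Apply Lemma 2.2 to the lattice of faces. Taking $G=H$ in that lemma shows that $H\in\varphi(H)$. Thus
$$\alpha_t=\max\{\alpha_t^E:E\in\varphi(M_{a_t}),\ a_t\in E\}$$
is a maximum over a finite nonempty set.

Let $G\in\mathcal G$ and $t\in T_G$. As $M_{a_t}\subset G$, there is an $E\in\varphi(M_{a_t})\cap\varphi(G)$ with $a_t\in E\subset G$, and then $\alpha_t\ge\alpha_t^E$. It follows that
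$$\varepsilon(\alpha;G,G)\ge\min\{\varepsilon(\alpha^E;E,G):E\in\varphi(G),\ E\subset G\}>0,$$
and (2.5) gives (I).

We turn to (2.6). Every face contains the subspace $M\cap-M$. If $\dim H\le\dim(M\cap-M)+2$, then $\operatorname{cl}H$ is the sum of this subspace and a closed convex cone of dimension at most two. It is therefore polyhedral.

Suppose instead that $\dim H\ge\dim M-2$, and let $\pi$ be the quotient map with kernel $\operatorname{span}H$. For a face $G\supset H$ we have $\pi^{-1}(\pi G)\subset\operatorname{span}G$, whence $M\cap\pi^{-1}(\pi G)=G$. Consequently $\pi G$ is a face of $\pi M$, and it determines $G$. But $\pi M$ has dimension at most two, and such a cone has finitely many faces: they are determined by their spans, and the boundary of a planar convex cone lies in two lines. So $H$ is contained in finitely many faces. □

For regular faces, condition (III) has a topological form. We identify each linear subspace of $R^n$ with its orthogonal projector. The subspaces then form a compact metric space, and $d(a,L)$ is continuous in $(a,L)$.

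Let $A$ be a set of unit vectors and $\mathcal L$ a set of subspaces. The pair $(A,\mathcal L)$ is called *separated* if there are $\sigma$-compact sets $A'\supset A$ of unit vectors and $\mathcal L'\supset\mathcal L$ of subspaces such that no vector of $A'$ lies in a member of $\mathcal L'$.

LEMMA 2.4. *Let $T'\subset T$, with $a_t\ne O_n$ for $t\in T'$, and let $A=\{a_t/\|a_t\|,\ t\in T'\}$. The pair $(A,\mathcal L)$ is separated if, and only if, there is a positive function $\alpha$ on $T'$ such that*
$$\inf_{t\in T'}\alpha_t\,d(a_t,L)>0\quad\text{for all }L\in\mathcal L.$$

*Proof.* We may assume that $A$ and $\mathcal L$ are nonempty. Given $\alpha$, put
$$A_k=\operatorname{cl}\{a_t/\|a_t\|:t\in T',\ \alpha_t\|a_t\|\le k\},$$
$$\mathcal L_l=\operatorname{cl}\{L\in\mathcal L:\alpha_t\,d(a_t,L)\ge1/l\text{ for all }t\in T'\}.$$
By continuity, $d(a,L)\ge1/(kl)$ on $A_k\times\mathcal L_l$. So $\bigcup_kA_k$ and $\bigcup_l\mathcal L_l$ are the required sets.

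Conversely, write $A'$ and $\mathcal L'$ as increasing unions of nonempty compact sets $A_k$ and $\mathcal L_k$, $k\ge1$. The minima $d_k$ of $d$ on $A_k\times\mathcal L_k$ are positive and nonincreasing. Choose $k(t)$ with $a_t/\|a_t\|\in A_{k(t)}$, and put $\alpha_t=1/(\|a_t\|d_{k(t)})$. For $L\in\mathcal L_l$,
$$\alpha_t\,d(a_t,L)\ge d_{\max\{k(t),l\}}/d_{k(t)}\ge d_l/d_1.\qquad\square$$

If some $a_t$ is zero, no face is regular and every scale is uniformizing for $\Lambda$. In the remaining case put
$$A_H=\{a_t/\|a_t\|,\ t\in T_H\},\qquad\mathcal L_H=\{L_G:G\text{ a regular face},\ G\supset H\}.$$

THEOREM 2.5. *Let $a_t\ne O_n$ for all $t\in T$. A uniformizing scale for $\Lambda$ exists if, and only if, $(A_H,\mathcal L_H)$ is separated for every critical face $H$.*

*Proof.* By (2.4), the existence of such a scale is statement (I) of Theorem 2.3 for the family of regular faces. By Lemma 2.4, the separation condition is statement (III). □

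*Remarks.*

(1) Normalizing the $a_t$ to unit length is not enough, even in the plane.

EXAMPLE 2.1. Take $\sigma=\{x_1\cos t+x_2\sin t\ge0,\ t\in\,]0,\pi[\,\}$ and $c=(0,1)'$. The cone $M$ is the open upper half-plane together with the origin, so $u_t(\Lambda(c))=1/\sin t$.

(2) If $\alpha$ controls a pointwise bounded set $\Lambda(c)$, then (2.3) and (2.5) show that $\sum_t\lambda_t/\alpha_t$ is bounded on it. Thus the $\ell_1$ norm leads to the same uniformizing scales.

## 3. EXISTENCE OF UNIFORMIZING SCALES

THEOREM 3.1. *A strongly uniformizing scale for $\Lambda$ exists in each of the following cases:*

(I) $\dim M-\dim(M\cap-M)\le5$; *in particular, $n\le5$.*

(II) *$T$ is countable.*

(III) *$M$ is closed.*

*Proof.* (I) By (2.6) there is no critical face. Apply Theorem 2.3 to the family of all faces.

(II) List the indices as $t_1,t_2,\dots$ and the faces as $G_1,G_2,\dots$. Let $\alpha_{t_i}$ be the largest of $1$ and the finite numbers among the $1/d(a_{t_i},L_{G_j})$, $j\le i$. The numbers whose infimum is $\varepsilon(\alpha;G_j,G_j)$ are positive, and those with $i\ge j$ are at least $1$. Now use (2.5).

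(III) Every face $G=M\cap\operatorname{span}G$ is closed, so $L_G=M\cap-M$ for all $G$. Take $\alpha_t=1/d(a_t,M\cap-M)$ when this is finite, and $\alpha_t=1$ otherwise. □

COROLLARY 3.1.1. *If $n\le4$ or $T$ is countable, then some scale is strongly uniformizing for both $\Lambda$ and $\Lambda^*$.*

*Proof.* Apply Theorem 3.1 to $\sigma$ and $\hat\sigma$, use (1.1), and take the maximum of the two scales. □

THEOREM 3.2. *If $\{a_t,\ t\in T\}$ is a semialgebraic set, there is a uniformizing scale for $\Lambda$. If $\{(a_t,b_t),\ t\in T\}$ is semialgebraic, some scale is uniformizing for both $\Lambda$ and $\Lambda^*$.*

*Proof.* For the first assertion we may assume that no $a_t$ is zero. Let $A=\{a_t/\|a_t\|,\ t\in T\}$, and let $\mathcal L$ consist of all subspaces disjoint from $A$. Both sets are semialgebraic by the Tarski–Seidenberg theorem [3, Chapter 2]. A semialgebraic set is a finite union of locally closed sets, and so is $\sigma$-compact. Hence $(A,\mathcal L)$ is separated. Since $A_H\subset A$ and $\mathcal L_H\subset\mathcal L$ for every face $H$, Theorem 2.5 applies.

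For the second assertion, apply the first to $\sigma$ and $\hat\sigma$ and take the maximum of the scales. □

*Remarks.*

(1) Case (III) of Theorem 3.1 is the Farkas–Minkowski hypothesis on the homogeneous system used in [9]. Cases (I) and (II) need no closedness assumption.

(2) A uniformizing scale for $\Lambda^*$ must in general depend on the right-hand side.

EXAMPLE 3.1. Let the $a_t$ run once over the unit circle of $R^2$, and let $\alpha$ be any scale. It is bounded on some infinite set, hence on a sequence $t_j$ for which $a_{t_j}$ converges strictly monotonically along the circle. So there is a unit vector $c$ with $a_{t_j}'c\to0$ and $a_{t_j}'c>0$ for large $j$. Put $b_t=0$ if $a_t'c>0$, and $b_t=-1$ otherwise. As in Example 2.1, $u_t(\Lambda^*(c))$ equals $1/(a_t'c)$ in the first case and $0$ in the second. Thus $\Lambda^*(c)$ is pointwise bounded and is not controlled by $\alpha$.

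## 4. SYSTEMS WITHOUT UNIFORMIZING SCALES

By (2.6), an obstruction in $R^6$ must come from a three-dimensional face, with nonpolyhedral closure, lying in infinitely many faces. We construct systems $\sigma$ in $R^5$ for which $\hat\sigma$ has such an obstruction.

Write $h(r)=(1,r,r^2)'$. The data are a set $X\subset[0,1]$ with at least three points, a nonempty set $S\subset R$, a map $g:S\to[0,1]$, and an unbounded set $J\subset R_+$ containing $0$. The system, in the variables $(y,z)\in R^3\times R^2$, is

$$\begin{aligned}h(r)'y&\ge0,&& r\in X,\\ -k\,h(g(s))'y+z_1+sz_2&\ge-s^2,&&(s,k)\in S\times J.\end{aligned}\tag{4.1}$$

The origin is feasible. Let $W$ be the interior of the convex cone generated by $\{h(r),\ r\in X\}$. It is nonempty, since any three of these vectors are linearly independent.

LEMMA 4.1. *Let $s_1\le s_2$ be points of $S$ with no point of $S$ strictly between them, and suppose $g(s_1)=g(s_2)=p$. Let*
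$$c=(w,\ \theta_1+\theta_2,\ \theta_1s_1+\theta_2s_2),\qquad w\in W,\quad\theta_1,\theta_2>0. \tag{4.2}$$
*Then:*

(I) *$(\mathrm P_c)$ and $(\mathrm D_c)$ are solvable and have the same value.*

(II) *If $p\notin X$, then $\Lambda^*(c)$ is pointwise bounded.*

(III) *If $\alpha$ controls $\Lambda^*(c)$, then $\inf\{\alpha_r|r-p|:r\in X,\ r\ne p\}>0$.*

*Proof.* (I) Let $\bar x$ be the point $y=O_3$, $z=(s_1s_2,-s_1-s_2)$. Its slack is $0$ at each $r\in X$, and $(s-s_1)(s-s_2)\ge0$ at $(s,k)$. So $\bar x$ is feasible, and for $\lambda\in\Lambda(c)$,
$$c'\bar x-\sum_t\lambda_tb_t=\sum_{(s,k)}\lambda_{(s,k)}(s-s_1)(s-s_2).$$
A nonnegative representation of $w$ by the $h(r)$, together with the masses $\theta_i$ at $(s_i,0)$, gives a $\lambda\in\Lambda(c)$ for which this sum vanishes. This proves (I). It also shows that $\Lambda^*(c)$ consists of the $\lambda\in\Lambda(c)$ with $\lambda_{(s,k)}=0$ for $s\notin\{s_1,s_2\}$.

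(II) Let $\lambda\in\Lambda^*(c)$. The fourth dual equation gives $\lambda_{(s,k)}\le\theta_1+\theta_2$. The first three read
$$\sum_r\lambda_rh(r)=w+\Big(\sum_{(s,k)}k\lambda_{(s,k)}\Big)h(p).$$
Taking the inner product with $q=(p^2,-2p,1)'$, we get $\sum_r\lambda_r(r-p)^2=q'w$. Thus $u_r(\Lambda^*(c))$ is finite for every $r\in X$ with $r\ne p$, whether or not $p\in X$.

(III) Choose $\delta>0$ such that $W$ contains the closed ball of center $w$ and radius $3\delta$. Fix $r\in X$ with $r\ne p$, and put $\rho=\delta/|r-p|$. Since $\|h(p)-h(r)\|\le3|r-p|$, the vector $w+\rho h(p)-\rho h(r)$ has a nonnegative representation by the vectors $h(\cdot)$ indexed by $X$.

Take $k\in J$ with $k>\rho/\theta_1$, and add to this representation the masses
$$\rho\ \text{ at } r,\qquad\rho/k\ \text{ at }(s_1,k),\qquad\theta_1-\rho/k\ \text{ at }(s_1,0),\qquad\theta_2\ \text{ at }(s_2,0).$$
The result belongs to $\Lambda^*(c)$. Hence $\delta/|r-p|\le u_r(\Lambda^*(c))<+\infty$, and (III) follows. □

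THEOREM 4.2. *Let $p_0,p_1,\dots$ enumerate the rationals of $[0,1]$. Let $\sigma$ be the system* (4.1) *in which $X$ is the set of irrationals of $[0,1]$, $S=J=\{0,1,2,\dots\}$, and $g(2j)=g(2j+1)=p_j$.*

*For every scale $\alpha$ there is a nonempty open set of vectors $c\in R^5$ for which $\Lambda^*(c)$ is nonempty, pointwise bounded, and not controlled by $\alpha$. In particular, $\sigma$ has no uniformizing scale for $\Lambda^*$, and the system $\hat\sigma$ in $R^6$ has none for its dual feasible sets.*

*Proof.* The sets $X_m=\{r\in X:\alpha_r\le m\}$, $m=1,2,\dots$, and the singletons $\{p_j\}$ cover $[0,1]$. By Baire's theorem some $\operatorname{cl}X_m$ contains an interval, and hence some $p_j$. Then $\inf_{r\in X}\alpha_r|r-p_j|=0$.

Apply Lemma 4.1 with $s_1=2j$ and $s_2=2j+1$. As $s_1\ne s_2$, the vectors (4.2) form a nonempty open set, and each has the stated properties. The assertion about $\hat\sigma$ follows from (1.1). □

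The failure is not peculiar to the supremum norm.

COROLLARY 4.2.1. *For the system of Theorem 4.2, let $N$ be any norm on $R^{(T)}$ for which every function $\lambda\to\lambda_t$ is continuous. Then $\Lambda^*(c)$ is pointwise bounded and $N$-unbounded for a nonempty open set of vectors $c$.*

*Proof.* There is a scale $\alpha$ with $|\lambda_t|\le\alpha_tN(\lambda)$ for all $t$ and $\lambda$. It controls every $N$-bounded set. □

*Remarks.*

(1) Finitely many sets $\Gamma$ can always be controlled by one scale: take $\alpha_t$ larger than all the finite numbers $u_t(\Gamma)$. Choosing one vector (4.2) for each $j$ in Theorem 4.2 shows that a sequence of dual optimal sets need not be controlled by any one scale.

(2) Theorem 3.2 does not extend to strongly uniformizing scales, and Theorem 3.1(II) does not extend to $\aleph_1$ constraints.

EXAMPLE 4.1. In (4.1) let $X=S$ be uncountable and let $g$ be the identity. For any scale, some $X_m=\{r\in X:\alpha_r\le m\}$ is uncountable, and so contains one of its accumulation points $p$. By Lemma 4.1(III), with $s_1=s_2=p$, the scale is not strongly uniformizing for $\Lambda^*$, nor therefore for $\hat\Lambda$. The choice $X=[0,1]$, $J=R_+$ gives a semialgebraic system. The choice $|X|=\aleph_1$, with $J$ countable, gives a system with $\aleph_1$ constraints.

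## 5. ON THE NUMBER OF CONSTRAINTS

For $n\ge6$ let $\kappa_n$ be the least number of constraints of a system in $R^n$ without a uniformizing scale for $\Lambda$. For $n\ge5$ define $\kappa_n^*$ in the same way for $\Lambda^*$. Adding a variable with zero coefficients does not change the nonempty dual sets. So these cardinals exist by Theorem 4.2, and they do not increase with $n$. By (1.1), $\kappa_{n+1}\le\kappa_n^*$.

THEOREM 5.1. *One has $\kappa_6=\kappa_5^*=\mathfrak q_0$. For every $n\ge5$,*
$$\mathfrak p\le\kappa_{n+1}\le\kappa_n^*\le\mathfrak q_0 .$$

*Proof.* It suffices to prove (i) $\kappa_5^*\le\mathfrak q_0$, (ii) $\kappa_6\ge\mathfrak q_0$, and (iii) $\kappa_n\ge\mathfrak p$ for $n\ge6$. In (ii) and (iii) we may assume that no $a_t$ is zero.

(i) Take $S\subset[0,1]$ of size $\mathfrak q_0$ and a subset $X$ which is not $F_\sigma$ in $S$. In particular, $X$ is infinite. With $g$ the identity and $J=\{0,1,2,\dots\}$, the system (4.1) has $\mathfrak q_0$ constraints.

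Suppose $\alpha$ is uniformizing for $\Lambda^*$, and put $X_m=\{r\in X:\alpha_r\le m\}$. Lemma 4.1, with $s_1=s_2=p$, shows that no $p\in S\setminus X$ lies in any $\operatorname{cl}X_m$. Then $X=S\cap\bigcup_m\operatorname{cl}X_m$, a contradiction.

(ii) Let $n=6$ and $|T|<\mathfrak q_0$, so that there are fewer than $\mathfrak q_0$ faces. We verify (III) of Theorem 2.3 for the family of regular faces.

Let $H$ be critical. By (2.6), $\dim H=3$. The cone $\operatorname{cl}H$ is pointed, since a three-dimensional closed convex cone containing a line is polyhedral. Let $B$ be a compact two-dimensional base of $\operatorname{cl}H$. For $t\in T_H$ let $\bar a_t$ be the point of $B$ on the ray of $a_t$.

For a regular face $G\supset H$ put $B_G=B\cap L_G$. By (2.1), $z_G'y\ge0$ on $B$, with equality exactly on $B_G$. Moreover, $B_G$ contains no $\bar a_t$. So $B_G$ is empty, or is a point or a segment of $\operatorname{rb}B$. Let $Z$ be the set of all these points and of the endpoints of all these segments, and let
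$$Y=\{\bar a_t,\ t\in T_H\}\cap\operatorname{rb}B.$$

The sets $Y$ and $Z$ are disjoint, and $|Y\cup Z|<\mathfrak q_0\le2^{\aleph_0}$. Thus $Y\cup Z$ is a proper subset of the simple closed curve $\operatorname{rb}B$, and is homeomorphic to a set of reals. By the definition of $\mathfrak q_0$, we can write $Y=\bigcup_{k\ge1}Y_k$ with $Z\cap\operatorname{cl}Y_k=\varnothing$. The relative interior of a segment $B_G$ is open in $\operatorname{rb}B$ and misses $Y$, so it also misses $\operatorname{cl}Y_k$. Consequently the compact sets
$$C_k=\operatorname{cl}Y_k\cup\{y\in B:d(y,\operatorname{rb}B)\ge1/k\}$$
cover $\{\bar a_t,\ t\in T_H\}$ and are disjoint from $L_G$ for every regular $G\supset H$.

Choose positive integers $f_G(k)$ with $d(y,L_G)\ge1/f_G(k)$ on $C_k$. Since $\mathfrak q_0\le\mathfrak b$, a single sequence $f$ of positive integers eventually dominates every $f_G$. Choose $k(t)$ with $\bar a_t\in C_{k(t)}$, and define $\alpha_t^H$ by $\alpha_t^Ha_t=f(k(t))\,\bar a_t$. Then
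$$\varepsilon(\alpha^H;H,G)\ge\inf_k f(k)/f_G(k)>0.$$

(iii) The argument is modeled on the proof of the lower bound in [1, Theorem 2]. Let $|T|<\mathfrak p$, and put
$$A=\{a_t/\|a_t\|,\ t\in T\},\qquad\mathcal L=\{L_G:G\text{ regular}\}.$$
Both sets have size less than $\mathfrak p$, and no vector of $A$ lies in a member of $\mathcal L$. By Theorem 2.5, it is enough to show that $(A,\mathcal L)$ is separated.

In the unit sphere and in the space of subspaces, consider the closed balls with rational radii and with centers in fixed countable dense sets. Let $\mathcal U$ be the countable set of triples $(U,V,i)$, where $U$ and $V$ are finite unions of such balls in the respective spaces, no vector of $U$ lies in a member of $V$, and $i$ is a positive integer.

To each $a\in A$ associate the set of triples with $a\in U$, and to each $L\in\mathcal L$ the set of triples with $L\in V$. By the continuity of $d$, finitely many of these sets always have a common element. They then have infinitely many, as $i$ is arbitrary.

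By the definition of $\mathfrak p$, there is a sequence $(U_j,V_j,i_j)$ in $\mathcal U$ such that each $a\in A$ lies in all but finitely many $U_j$, and each $L\in\mathcal L$ lies in all but finitely many $V_j$. The $\sigma$-compact sets
$$A'=\bigcup_k\bigcap_{j\ge k}U_j,\qquad\mathcal L'=\bigcup_k\bigcap_{j\ge k}V_j$$
contain $A$ and $\mathcal L$. Any $(a,L)\in A'\times\mathcal L'$ belongs to some $U_j\times V_j$, so $a\notin L$. □

COROLLARY 5.1.1. *Fix $n\ge6$. If* ZFC *is consistent, the statement "every system of $\aleph_1$ inequalities in $R^n$ has a uniformizing scale for $\Lambda$" can be neither proved nor refuted in* ZFC. *The same holds for $\Lambda^*$ when $n\ge5$.*

*Proof.* By Theorems 1.2 and 5.1, the statement is false under the continuum hypothesis, and true under Martin's axiom together with $2^{\aleph_0}>\aleph_1$. Both assumptions are consistent relative to ZFC. □

*Remark.* Part (ii) of the proof uses the fact that a proper face of a planar convex body has at most two extreme points. We do not know whether $\kappa_n=\mathfrak q_0$ for $n\ge7$.
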